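# The Minimax Regret of KL-Regularized Multi-Armed Bandits in Every Regularization Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $K$-armed bandits with horizon $T$ and a KL penalty of weight $1/\eta$, Ji et al. (2026a) showed that the optimal regret is $\min\{\eta K,\sqrt{KT}\}$ up to logarithmic factors. We determine the minimax expected regret up to universal constants for all $T\ge K\ge2$ and $\eta>0$. Let $L=\eta\sqrt{K/T}$ and $G(x)=x^{-1}\log(1+x)$. For $L>1$, the minimax regret is of order
$$\sqrt{KT}\,\Big[G(L)+\Big(1-\frac{\log K}{\eta}\Big)_+G\Big(\frac{\log K}{L}\Big)\Big].$$
It is therefore not monotone in $\eta$ when $K$ is large. For $T\ge4K\log^2K$, its order is $\sqrt{KT}$ at $L=1$ and at $L=\log K$, but only $\sqrt{KT/\log K}\,\log\log K$ at $L=\sqrt{\log K}$. Our algorithm plays an optimistic Gibbs policy on a random subset of arms together with one challenger. For $L\le1$, we also identify the leading constant up to the factor $K/(K-1)$.

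## 1 Introduction

The objective $J(\pi)=\mathbb E_\pi r-\eta^{-1}\mathsf{KL}(\pi\|\rho)$ trades mean reward against distance from a reference policy $\rho$. It is standard in language model fine-tuning (Ouyang et al., 2022), and its curvature allows regret that grows only polylogarithmically with the horizon (Zhao et al., 2025).

For multi-armed bandits (MABs), Ji et al. (2026a) identified two regimes. When $\eta\le\sqrt{T/K}$, they proved an upper bound $\tilde O(\eta K\log^2T)$ and a lower bound $\Omega(\eta K\log(T/(\eta^2K)))$. When $\eta\ge\sqrt{T/K}$, they proved an upper bound $\tilde O(\sqrt{KT\log T})$ and a lower bound $\Omega(\sqrt{KT}/\log K)$, which improves to $\Omega(\sqrt{KT})$ once $\eta\ge\sqrt{T/K}\log K$. These bounds suggest that the regret rises to $\sqrt{KT}$ at $\eta=\sqrt{T/K}$ and then stays there. This leads to the following question.

> *What is the minimax regret up to constant factors, and does regularization stop mattering once $\eta$ exceeds $\sqrt{T/K}$?*

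We answer the first part for all $T\ge K\ge 2$ and $\eta>0$. The answer to the second part is no. With $L$ and $G$ as in the abstract, our contributions are the following.

- **Low regularization ($L>1$).** We prove matching upper and lower bounds (Theorem 5.4). The minimax regret is $o(\sqrt{KT})$ throughout the window $1\ll L\ll\log K$.
- **High regularization ($L\le1$).** Let $\ell=\log(1+T/((1\vee\eta)^2K))$. As $\ell\to\infty$, the minimax regret lies between $(1-o(1))\frac{\eta(K-1)}2\ell$ and $(1+o(1))\frac{\eta K}2\ell$, uniformly in $K$ and $\eta$.
- **High probability.** For $T\ge4K\log^2K$, the same rates hold with probability $1-\delta$ at the price of a factor $O(\log(2/\delta))$ (Theorem 4.4).

**Table 1.** Orders of the regret at a fixed confidence level, for $K\ge9$, $T\ge4K\log^2K$ and $\eta\ge3$.

| Range | Upper bound, Ji et al. (2026a) | Lower bound, Ji et al. (2026a) | This work, both bounds |
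|---|---|---|---|
| $L\le1$ | $\eta K\log^2T$ | $\eta K\log(1/L)$ | $\eta K\log(1+L^{-2})$ |
| $1<L\le\sqrt{\log K}$ | $\sqrt{KT\log T}$ | $\sqrt{KT}/\log K$ | $\sqrt{KT}\,G(L)$ |
| $\sqrt{\log K}<L<\log K$ | $\sqrt{KT\log T}$ | $\sqrt{KT}/\log K$ | $\sqrt{KT}\,G(L^{-1}\log K)$ |
| $L\ge\log K$ | $\sqrt{KT\log T}$ | $\sqrt{KT}$ | $\sqrt{KT}$ |

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if also $y\lesssim x$. Logarithms are natural, $x_+=x\vee0$, $\log_+x=(\log x)_+$, and $[x]_{[0,1]}$ is the projection of $x$ onto $[0,1]$. For a random variable $X$, $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. For a distribution $p$ on arms, $p(B)=\sum_{a\in B}p(a)$ and $\langle p,f\rangle=\sum_ap(a)f(a)$.

## 2 Related Work

**Optimism and Subsampling in Bandits.** MOSS (Audibert and Bubeck, 2009) attains $O(\sqrt{KT})$ unregularized regret. We use its bonus and the maximal inequality behind its analysis. Ji et al. (2026a) suggested a MOSS-type analysis as a way to remove their extra $\log T$. Running a bandit algorithm on a random subset of arms is a known technique when many arms are assumed to be good (Bayati et al., 2020; Zhu and Nowak, 2020; Ji et al., 2026c). We make no such assumption. With a KL penalty and one challenger, subsampling is safe on every instance.

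**RL with KL-Regularization.** Fast rates for regularized objectives appear in Berthet and Perchet (2017), Fontaine et al. (2019) and Tiapkin et al. (2023). The optimistic Gibbs policy that we modify is from Zhao et al. (2025), and the closest work is its analysis for MABs by Ji et al. (2026a). Wang and Zhang (2026) later proved the lower bound $\Omega(\min\{\eta K,\sqrt{KT}/\log K\})$ for all $\eta>0$. Ji et al. (2026b) treat offline MABs, and Liu (2026) obtains exact asymptotic constants with a generative model.

The paper *Looking through the mirror* (2026) also studies minimax regularized regret under bandit feedback. We know it only through its citation in Erol and Guo (2026) and cannot compare statements. We do not claim the order $\eta K\log T$ by itself as a contribution.

## 3 Problem Setup

There are $K\ge2$ arms, forming a set $\mathcal A$, and $T\ge K$ rounds. The learner knows $T$, $\eta>0$ and a reference policy $\rho$ of full support. The mean rewards $r\in[0,1]^{\mathcal A}$ are unknown. The $i$-th pull of arm $a$ returns $r(a)+\varepsilon_{a,i}$. The noise variables are independent, centered and 1-sub-Gaussian, and are identically distributed within each arm.

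Let $\mathcal F_t$ be generated by the learner's random seed and the first $t$ actions and rewards. In round $t$, the learner chooses an $\mathcal F_{t-1}$-measurable policy $\pi_t$, and $a_t\sim\pi_t$ is drawn with fresh randomness. Let $N_t(a)$ count the pulls of $a$ in the first $t$ rounds. Define
$$V(r)=\eta^{-1}\log\sum_a\rho(a)e^{\eta r(a)},\qquad \pi^*(a)=\rho(a)e^{\eta(r(a)-V(r))}.$$
Substituting into $J$ gives $\mathrm{SubOpt}(\pi):=V(r)-J(\pi)=\eta^{-1}\mathsf{KL}(\pi\|\pi^*)$, so $\pi^*$ is optimal with value $V(r)$. The regret and the minimax regret are
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{SubOpt}(\pi_t),\qquad \mathfrak R=\sup_\rho\ \inf_{\mathrm{Alg}}\ \sup_{r,\ \mathrm{noise}}\mathbb E\,\mathrm{Regret}(T).$$

Our bounds use the quantities
$$L=\eta\sqrt{K/T},\qquad \ell=\log\Big(1+\frac{T}{(1\vee\eta)^2K}\Big),\qquad \kappa=\Big(1-\frac{\log K}\eta\Big)_+,$$
$$\Psi_1=\sqrt{KT}\,G(L)=\frac T\eta\log(1+L),\qquad \Psi_2=\sqrt{KT}\,G\Big(\frac{\log K}L\Big)=\frac{\eta K}{\log K}\log\Big(1+\frac{\log K}L\Big).$$
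Note that $L\le\eta$. The function $G$ is decreasing and satisfies $(\log2)(1\wedge x^{-1})\le G(x)\le1$.

**Remark 3.1.** Allowing a random seed does not change $\mathfrak R$. The learner can replace $\pi_t$ by its conditional mean given the past actions and rewards, which does not depend on the instance. This preserves the law of the observations and, since $J$ is concave, does not increase the expected regret.

## 4 Algorithm and Regret Analysis

### 4.1 Algorithm Description

Given $\gamma\in(0,1)$ and a cutoff $n_0$, define for $n\ge1$
$$w(n)=\sqrt{\frac4n\log_+\frac1{n\gamma^2}},\qquad b(n)=w(n)\,\mathbf 1\{n<n_0\}.$$
Thus $b$ is a MOSS bonus that is switched off after $n_0$ pulls.

**Algorithm 1** (KL-SubMOSS, with parameters $k,\gamma,n_0$).

1. Draw a *core* $S$ uniformly among the $k$-element subsets of $\mathcal A$.
2. For $t=1,\dots,T$:
   - Set $\hat r_t(a)=1$ if $N_{t-1}(a)=0$. Otherwise set $\hat r_t(a)=[\bar r_{t-1}(a)+b(N_{t-1}(a))]_{[0,1]}$, where $\bar r_{t-1}(a)$ is the empirical mean.
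   - Choose a *challenger* $c_t\in\arg\max_{a\notin S}\rho(a)e^{\eta\hat r_t(a)}$. Omit it if $S=\mathcal A$.
   - Play $\pi_t(a)\propto\rho(a)e^{\eta\hat r_t(a)}\,\mathbf 1\{a\in S\cup\{c_t\}\}$.

The next lemma explains why one challenger suffices.

**Lemma 4.1.** Let $p$ be a distribution of full support on $\mathcal A$, and let $S$ be a uniform $k$-element subset. Let $S^+$ consist of $S$ and a $p$-heaviest arm outside $S$, if there is one. Then $\mathbb E[1/p(S^+)]\le K/k$.

### 4.2 Theoretical Guarantee

For $\delta\in(0,1/2]$, we set $k=K\wedge\lceil T/\eta^2\rceil$ and $\gamma=\delta\theta$, where
$$\theta=\begin{cases}\sqrt{K/T}\,\max\{1/L,\ 1\wedge(L/\log K)\},&L>1,\\ \eta K/T,&L\le1.\end{cases}$$
In both cases $\theta\le1$.

**Theorem 4.2.** Take $\delta=1/2$. On every instance, Algorithm 1 satisfies the following bounds.

- For low regularization ($L>1$), with $n_0=\infty$,
$$\mathbb E\,\mathrm{Regret}(T)\lesssim\Psi_1+\Psi_2.$$
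- For high regularization ($L\le1$), with $n_0=\lceil\eta^2\rceil$ and a universal constant $C$,
$$\mathbb E\,\mathrm{Regret}(T)\le\frac{\eta K}2\big(\ell+C\sqrt\ell\big).$$

If $L>1$ and $T\ge4K\log^2K$, then $\kappa\ge1/2$, and Section 5 shows that the first bound is optimal. For shorter horizons, a screening phase gives a further gain.

**Theorem 4.3.** For $L>1$, there is an algorithm with $\mathbb E\,\mathrm{Regret}(T)\lesssim\Psi_1+\kappa\Psi_2$ on every instance.

**Theorem 4.4.** Fix $\delta\in(0,1/2]$. Take $n_0=\infty$ if $L>1$, $n_0=1$ if $\eta\le1$, and $n_0=\lceil8\eta^2\log(1/(\eta\gamma))\rceil$ otherwise. With probability at least $1-4\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\lesssim\log(2/\delta)\cdot\begin{cases}\Psi_1+\Psi_2,&L>1,\\ \eta K\ell,&L\le1.\end{cases}$$

### 4.3 Proof Sketch of Theorem 4.2

Complete proofs are in Appendix A.

**The cost of the core.** The best policy supported on a set $B$ loses $\eta^{-1}\log(1/\pi^*(B))$ per round. By optimism, the core and the current challenger compete with the core and the best outside arm. Lemma 4.1 then bounds the total loss from the restriction by $(T/\eta)\log(K/k)\lesssim\Psi_1$. Learning the core itself costs about $\sqrt{kT}\approx T/\eta$.

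**The cost of the challengers.** Call $g_a=\eta^{-1}\log(1/\pi^*(a))$ the gap of arm $a$. Up to terms already counted, a challenger is costly only while its index exceeds its mean by $g_a/2$. Since $\pi^*$ sums to one, all but $\sqrt K$ arms have $g_a\ge(\log K)/(2\eta)$. Each of these is ruled out at a cost of about $\eta/\log K$ times a logarithm, which gives $\Psi_2$.

**High regularization.** Here the core is all of $\mathcal A$. After $n\ge\eta^2$ pulls, an arm needs no bonus, and its next pull costs about $\eta/(2n)$. Summing up to $n=T/K$ gives about $\eta\ell/2$ per arm.

## 5 Lower Bounds

In Theorems 5.1–5.3, $\rho$ is uniform, the noise is standard Gaussian, and $R$ is the worst-case expected regret of an arbitrary algorithm over $r\in[0,1]^{\mathcal A}$.

**Theorem 5.1** (Low regularization, many good arms). If $L>1$, then $R\ge\frac T\eta\big(\frac14\log L-\log6\big)$.

**Theorem 5.2** (Low regularization, one good arm). If $L>1$, then $R\ge\frac{\kappa\Psi_2}{200}-\frac T\eta$.

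**Theorem 5.3** (High regularization). For every $\eta>0$ and $s\in(0,1]$,
$$R\ge\frac{\eta(K-1)}2\,e^{-s}\log\Big(1+\frac{s^2T}{40(1\vee\eta)^2K}\Big).$$

Together with Section 4, these give our main result.

**Theorem 5.4** (Minimax regret). For all $T\ge K\ge2$ and $\eta>0$,
$$\mathfrak R\asymp\begin{cases}\Psi_1+\kappa\Psi_2,&L>1,\\ \eta K\ell,&L\le1.\end{cases}$$
If $L\le1$ and $\ell\ge1$, then moreover
$$\frac{\eta(K-1)}2(\ell-2\log\ell-5)\le\mathfrak R\le\frac{\eta K}2(\ell+C\sqrt\ell).$$

For $K\ge16$ and $T\ge4K\log^2K$, the first case becomes $\sqrt{KT}\,G(\min\{L,L^{-1}\log K\})$. This expression is smallest at $L=\sqrt{\log K}$, where its order is $\sqrt{KT/\log K}\,\log\log K$.

**Remark 5.5.** The instances of Ji et al. (2026a) have means in $[0,1]$ when $T\ge16K$ (low regularization) or $\eta\ge4\log2$ (high regularization). In those ranges, their lower bounds are consistent with Theorem 5.4. Outside them, the factors $\kappa$ and $1\vee\eta$ matter. The need for care at small $\eta$ was noted by Wang and Zhang (2026).

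## 6 Proof Overview of Hardness Results

Complete proofs are in Appendix B. Two of them draw $r$ from a prior. Let $\tilde r_t=\mathbb E[r\mid\mathcal F_{t-1}]$. Since $J$ is affine in $r$, the posterior mean of $J(\pi_t)$ is at most $V(\tilde r_t)$. Hence
$$\mathbb E\,\mathrm{SubOpt}(\pi_t)\ge\mathbb E[V(r)-V(\tilde r_t)].\tag{6.1}$$

### 6.1 Proof Overview of Theorems 5.1 and 5.2

For Theorem 5.1, about half of the arms are better than the rest by $\eta^{-1}\log L$, and $\pi^*$ spreads over them. In $T$ rounds the learner can classify only a fraction of order $L^{-2}\log^2L$ of the arms. It must either concentrate on those and pay the KL penalty, or play unclassified arms and lose reward. Both choices cost order $\eta^{-1}\log L$ per round.

For Theorem 5.2, a single arm dominates $\pi^*$ only if it beats the others by more than $\eta^{-1}\log K$. We apply the classical change-of-measure argument (Bubeck et al., 2013; Lattimore and Szepesvári, 2020) with gaps above this threshold. The room left in $[0,1]$ above the threshold is $\kappa$.

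### 6.2 Proof Overview of Theorem 5.3

On a cube of side at most $s/\eta$, the Hessian of $V$ is within a factor $e^s$ of its value at zero. Thus (6.1) reduces to a sum of posterior variances, which we bound by the van Trees argument (Gill and Levit, 1995). As in Ji et al. (2026a), one continuous prior serves for all rounds.

## 7 Conclusion and Future Work

We determined the minimax regret of KL-regularized MABs up to universal constants and showed that it is not monotone in $\eta$ for large $K$. Three refinements remain open here. The leading constants for high regularization differ by the factor $K/(K-1)$. The gain $\kappa$ at short horizons is proved only in expectation. Finally, our rates are worst-case over $\rho$ and are attained at the uniform reference, while a particular nonuniform reference may be easier.

## Appendix A. Missing Proofs in Section 4

### A.1 Proof of Lemma 4.1

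The case $k=K$ is trivial. Otherwise $p(S^+)\ge p(S\cup\{a\})$ for every $a\notin S$, so
$$\frac1{p(S^+)}=\sum_a\frac{p(a)}{p(S^+)}\le1+\sum_{a\notin S}\frac{p(a)}{p(S\cup\{a\})}.$$
We count the pairs $(S,a)$ by $B=S\cup\{a\}$, as in the sampling lemma of Gärtner and Welzl (2001). The expectation of the last sum is
$$\binom Kk^{-1}\sum_{|B|=k+1}\ \sum_{a\in B}\frac{p(a)}{p(B)}=\frac{K-k}{k+1}.$$
Hence $\mathbb E[1/p(S^+)]\le(K+1)/(k+1)\le K/k$. ∎

### A.2 Preliminaries

Let $\xi_{a,n}=n^{-1}\sum_{i\le n}\varepsilon_{a,i}$. Let $u_{a,n}$ be the index of arm $a$ after $n$ pulls, minus $r(a)$. Write $u_t(a)=u_{a,N_{t-1}(a)}=\hat r_t(a)-r(a)$, and use the same convention for other arrays indexed by $(a,n)$. We have $|u_{a,n}|\le1$ and $u_{a,0}\ge0$. For $n\ge1$, clipping places $u_{a,n}$ between $0$ and $\xi_{a,n}+b(n)$.

Put $Z_a=\sup_{n\ge1}(-\xi_{a,n}-w(n))_+$ and $b(0)=w(0)=0$. Integrating the tail bound of Lemma C.1, and using $b\le w$, we get
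$$\mathbb EZ_a\le2\sqrt{15}\,\gamma\le8\gamma,\qquad u_{a,n}\ge b(n)-w(n)-Z_a\quad(n\ge0).\tag{A.1}$$

Suppose $\pi_t\propto\rho\,e^{\eta\hat r_t}$ on a set $B_t$ and vanishes elsewhere. Let $D_t=\sum_{a\in B_t}\pi^*(a)e^{\eta u_t(a)}$. Then $\pi_t=\pi^*e^{\eta u_t}/D_t$ on $B_t$, so
$$\mathrm{SubOpt}(\pi_t)=\langle\pi_t,u_t\rangle-\eta^{-1}\log D_t.\tag{A.2}$$

For $m\ge1$ and real $N>0$, we also have
$$\|\xi_{a,n}\|_m\lesssim\sqrt{m/n},\qquad\sum_{1\le n\le N}w(n)\lesssim\sqrt{N\big(1+\log_+\tfrac1{N\gamma^2}\big)}.\tag{A.3}$$
The first is the sub-Gaussian moment bound. For the second, bound the sum by $\int_0^Nw(y)\,dy$ and use $\log_+\frac1{y\gamma^2}\le\log_+\frac1{N\gamma^2}+\log\frac Ny$.

**Lemma A.1.** Let $\psi_{a,n}\in[0,M]$ be a function of $S$ and the first $n$ rewards of arm $a$. Let $\Sigma=\sum_a\sum_{n\ge0}\psi_{a,n}$. Then $\mathbb E\sum_t\langle\pi_t,\psi_t\rangle\le\mathbb E\Sigma$. Moreover, for $\delta\le1/2$ and $m=\log(2/\delta)$, with probability at least $1-2\delta$,
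$$\sum_t\langle\pi_t,\psi_t\rangle\le2e\|\Sigma\|_m+2Mm.$$

*Proof.* Let $\zeta_t=\psi_t(a_t)$, whose conditional mean given $\mathcal F_{t-1}$ is $\langle\pi_t,\psi_t\rangle$. Each pair $(a,n)$ occurs at most once as $(a_t,N_{t-1}(a_t))$, so $\sum_t\zeta_t\le\Sigma$. This proves the first claim.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(M^{-1}\sum_{i\le t}(\frac12\langle\pi_i,\psi_i\rangle-\zeta_i)\big)$ is a supermartingale. By Markov's inequality, $\sum_t\langle\pi_t,\psi_t\rangle\le2\Sigma+2Mm$ with probability at least $1-\delta$. Also $\mathbb P(\Sigma>e\|\Sigma\|_m)\le e^{-m}\le\delta$. ∎

**Lemma A.2.** Let $W_a(x)=\sum_{n\ge0}(u_{a,n}-x)_+$. For $x\ge\gamma$ and $m\ge1$,
$$\|W_a(x)\|_m\lesssim\frac{m+\log(x/\gamma)}x.$$

*Proof.* The term $n=0$ is at most $(1-x)_+\le1/x$. Every other term is at most $(w(n)-x/2)_++(\xi_{a,n}-x/2)_+$.

Let $\beta=1+\log(x/\gamma)$. For $n\ge32\beta/x^2$, we have $w(n)^2\le8\beta/n\le x^2/4$. Hence (A.3) gives $\sum_n(w(n)-x/2)_+\lesssim\beta/x$.

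Next, $\mathbb P(\xi_{a,n}>x/2+z)\le e^{-nx^2/8}e^{-nz^2/2}$ for $z\ge0$. Integrating gives
$$\|(\xi_{a,n}-x/2)_+\|_m\lesssim\sqrt{m/n}\;e^{-nx^2/(8m)}.$$
By comparison with an integral, the sum of these bounds over $n\ge1$ is $\lesssim m/x$. Minkowski's inequality completes the proof. ∎

### A.3 Proof of Theorems 4.2 and 4.4 for Low Regularization

Let $m=\log(2/\delta)$. Here $b=w$, $\theta\ge1/\eta$ and $K/k\le L^2$.

**Step 1: the normalizer.** Define $S^+$ as in Lemma 4.1 with $p=\pi^*$, and set
$$Y=-\frac1\eta\log\sum_{a\in S^+}\pi^*(a)e^{-\eta Z_a}\ \ge0,\qquad \bar Z=\sum_{a\in S^+}\frac{\pi^*(a)}{\pi^*(S^+)}Z_a.$$
The challenger maximizes $\pi^*(a)e^{\eta u_t(a)}$ outside $S$, and $u_t(a)\ge-Z_a$. Therefore $-\eta^{-1}\log D_t\le Y$ in every round.

Jensen's inequality gives $Y\le\eta^{-1}\log(1/\pi^*(S^+))+\bar Z$. Since $S$ is independent of the noise, $\mathbb E\bar Z\le8\gamma$. Lemma 4.1, with Jensen's and Markov's inequalities, now yields
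$$\mathbb EY\le\frac{2\log L}\eta+8\gamma,\qquad\mathbb P\Big(Y>\frac{\log(L^2/\delta)}\eta+8\theta\Big)\le2\delta.\tag{A.4}$$

**Step 2: the challenger.** Recall $g_a=\eta^{-1}\log(1/\pi^*(a))$. For $c=c_t$,
$$\pi_t(c)\big(g_c-u_t(c)\big)=\frac{\pi_t(c)}\eta\log\frac1{\pi_t(c)D_t}\le\frac1\eta+Y.$$
Set $x_a=\theta$ for $a\in S$, and $x_a=\theta+g_a/2$ for $a\notin S$. Then
$$u_t(c)\le\big(g_c-u_t(c)\big)+2\theta+2(u_t(c)-x_c)_+,$$
while $u_t(a)\le\theta+(u_t(a)-x_a)_+$ for $a\in S$. With $\psi_{a,n}=2(u_{a,n}-x_a)_+\in[0,2]$, identity (A.2) gives
$$\mathrm{SubOpt}(\pi_t)\le2Y+3\theta+\langle\pi_t,\psi_t\rangle.\tag{A.5}$$

**Step 3: summing over arms.** At most $\sqrt K$ arms have $\pi^*(a)\ge K^{-1/2}$. Every other arm outside $S$ has $x_a\ge x:=\theta+(\log K)/(4\eta)$. Condition on $S$ and apply Lemma A.2 with $\gamma=\delta\theta$ to obtain
$$\|\Sigma\|_m\lesssim m\Big[\frac{k+\sqrt K}\theta+\frac Kx\Big(1+\log\frac x\theta\Big)\Big].\tag{A.6}$$

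The lower bound on $G$ gives $T\theta\lesssim\Psi_1+\Psi_2$. If $L\ge\log K$, then $T\theta^2=K$. Otherwise $T\theta^2\ge K\cdot L^{-1}\cdot L/\log K$. In both cases $T\theta^2\ge\sqrt K$, so
$$\frac{k+\sqrt K}\theta\le\frac T{\eta^2\theta}+\frac{2\sqrt K}\theta\le3T\theta.$$

If $L\ge\log K$, the second term in the bracket of (A.6) is at most $K/\theta=\sqrt{KT}\lesssim\Psi_2$. If $L<\log K$, then $K/x\le4\eta K/\log K$ and $x/\theta\le1+(L^{-1}\log K)^2$, so this term is again $\lesssim\Psi_2$. Thus $\|\Sigma\|_m\lesssim m(\Psi_1+\Psi_2)$.

Sum (A.5) over $t$, and apply (A.4) and Lemma A.1. The additive term $4m$ in Lemma A.1 is absorbed because $T\theta\ge1$. Both bounds follow. ∎

### A.4 Proof of Theorems 4.2 and 4.4 for High Regularization

Here $S=\mathcal A$, $T\theta=\eta K$ and $\ell\ge\log2$. Let $m=\log(2/\delta)$ and $\bar Z=\langle\pi^*,Z\rangle$.

**Step 1: a bound for one round.** Let $\phi(x)=e^{-x}-1+x$. This function is nonnegative and increases with $|x|$ on each half-line. It satisfies $\phi(x)\le x^2e^{|x|}$ for all $x$, and $\phi(x)\le|x|\wedge x^2$ for $x\ge-1$. Define
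$$f_{a,n}=\max\{u_{a,n},\,b(n)-w(n)\},\qquad h_{a,n}=\eta^{-1}\phi(\eta f_{a,n}),\qquad\psi_{a,n}=(h_{a,n}-m\theta)_+.$$
Then $f_{a,n}$ lies between $0$ and $u_{a,n}$, and $0\le f_{a,n}-u_{a,n}\le Z_a$ by (A.1). By Jensen's inequality,
$$\langle\pi_t,e^{-\eta f_t}\rangle=D_t^{-1}\langle\pi^*,e^{\eta(u_t-f_t)}\rangle\ge D_t^{-1}e^{-\eta\bar Z}.$$
Insert this into (A.2), and use $u_t\le f_t$ and $\log y\le y-1$. The result is
$$\mathrm{SubOpt}(\pi_t)\le\bar Z+\langle\pi_t,h_t\rangle\le\bar Z+m\theta+\langle\pi_t,\psi_t\rangle.\tag{A.7}$$
We will use both $\psi_{a,n}\le h_{a,n}$ and $\psi_{a,n}\le h_{a,n}^2/(m\theta)$.

**Step 2: pulls before the cutoff.** We have $h_{a,0}\le\eta$. If $\eta\le1$, then $n_0=1$ and there are no other early pulls.

If $\eta>1$, put $\Lambda=2\log(1/(\eta\gamma))=2\log(1/(\delta L^2))$, so that $1\le\Lambda\le2(\ell+m)$. Both choices of the cutoff satisfy $n_0\ge\eta^2$. For $1\le n<n_0$, we have $h_{a,n}\le f_{a,n}\le|\xi_{a,n}|+w(n)$, because $f_{a,n}\ge0$. By (A.3),
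$$\sum_{n<n_0}\|h_{a,n}\|_m\lesssim\eta+\sqrt{n_0(m+\Lambda)}.$$
For every $\eta$, the early pulls of one arm therefore contribute $O(\eta\sqrt\ell)$ in Theorem 4.2 and $O(\eta m\ell)$ in Theorem 4.4.

**Step 3: later pulls, in expectation.** Take $\delta=1/2$ and $n\ge n_0=\lceil\eta^2\rceil$. Then $h_{a,n}\le\eta^{-1}\phi(\eta\xi_{a,n})$. Sub-Gaussianity and the Cauchy–Schwarz inequality give
$$\mathbb Eh_{a,n}\le\frac{e^{\eta^2/(2n)}-1}\eta\le\frac\eta{2n}+\frac{\eta^3}{4n^2},\qquad\mathbb Eh_{a,n}^2\le\eta^2\big(\mathbb E\xi_{a,n}^8\cdot\mathbb Ee^{4\eta|\xi_{a,n}|}\big)^{1/2}\lesssim\frac{\eta^2}{n^2}.$$
Use the first bound for $n\le T/K$ and the second for $n>T/K$. Since $n_0\ge(1\vee\eta)^2$,
$$\sum_{n\ge n_0}\mathbb E\psi_{a,n}\le\frac\eta2\ell+O(\eta)+O\Big(\frac{\eta^2K}{T\theta}\Big)=\frac\eta2\ell+O(\eta).$$
Also $T(\mathbb E\bar Z+m\theta)\lesssim\eta K$. Summing (A.7) and applying Lemma A.1 proves Theorem 4.2.

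**Step 4: later pulls, with high probability.** With the cutoff of Theorem 4.4, we have $\eta f_{a,n}\ge-1$ for all $n$. This is immediate if $\eta\le1$. If $\eta>1$, it holds because $w(n)^2\le4\Lambda/n\le\eta^{-2}$ for $n\ge n_0$.

Hence $h_{a,n}\le\eta$ always, and $h_{a,n}\le\eta\xi_{a,n}^2$ for $n\ge n_0$. For such $n$, (A.3) gives
$$\|\psi_{a,n}\|_m\lesssim\min\Big\{\frac{\eta m}n,\ \frac{\eta^2m}{n^2\theta}\Big\}.$$
Splitting at $n=T/K$ and adding Step 2 yields $\|\Sigma\|_m\lesssim\eta Km\ell$. Finally, $\mathbb P(\bar Z>8\theta)\le\delta$. Summing (A.7) and applying Lemma A.1 with $M=\eta$ proves Theorem 4.4. ∎

### A.5 Proof of Theorem 4.3

Put $\tau=(1+2\log L)/\eta$, so that $T\tau\lesssim\Psi_1$. If $\kappa>1/16$, Theorem 4.2 suffices. If $\tau>1/16$, always playing $\rho$ has regret at most $T\lesssim\Psi_1$. We may therefore assume $\kappa,\tau\le1/16$. Set
$$v=\kappa+\tau\le\tfrac18,\qquad\lambda=\log(1+T/K),\qquad k=\lceil T/\eta^2\rceil,\qquad\gamma=1/\eta,\qquad n_0=\infty.$$
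Since $k\ge K/L^2$, we have $e^\eta/k\le e^{\eta v}$. Since $\kappa\le1/16$, we have $\eta^2\le2\log^2K\le2T$, and so $k\eta\le3T/\eta$.

**The algorithm.** Let $S$ be the union of a uniform $k$-element subset $S_0$ and the $(k+1)\wedge K$ arms of largest reference mass. Then $\rho(a)\le1/k$ for $a\notin S$. Run the following phases until round $T$, computing indices only from the rewards of Phases 1 and 3.

1. While $\sum_{a\in S}\rho(a)e^{\eta\hat r_t(a)}\ge e^{\eta v}$, play $\pi_t\propto\rho\,e^{\eta\hat r_t}$ on $S$.
2. Set $A=\{a\notin S:\rho(a)\ge e^{-\eta}\}$. While $|A|>k$, play uniformly on $A$. Remove an arm from $A$ once its $n$ rewards in this phase sum to at most $3n/4-4\lambda$.
3. Play $\pi_t\propto\rho\,e^{\eta\hat r_t}$ on $S\cup A$.

Without changing the law of the interaction, we give Phase 2 its own reward streams and its own randomness for drawing arms. Let $A_\infty$ be the set at which it would stop if run without a time limit, with $A_\infty=\emptyset$ if it would never stop. Then $(S,A_\infty)$ is independent of the streams of Phases 1 and 3, which define $u_{a,n}$ and $Z_a$.

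Let $c^*$ be a $\pi^*$-heaviest arm outside $S$, and put $\omega=\rho(c^*)e^{\eta r(c^*)}\le e^{\eta v}$. If $S=\mathcal A$, omit $c^*$ and put $\omega=0$. Define $Y$ as in Appendix A.3 with $S^+=S\cup\{c^*\}$, and let $H=\eta^{-1}\log(1/\rho(S))$.

Enlarging $S_0$ to $S$ cannot decrease $\pi^*(S^+)$, so the proof of (A.4) gives $\mathbb EY\le9\tau$. The set $S$ contains a $\rho$-heaviest arm outside $S_0$, if there is one, so Lemma 4.1 gives $\mathbb EH\le\tau$. By (A.1), at all times
$$e^{\eta(V(r)-Y)}\le\sum_{a\in S}\rho(a)e^{\eta\hat r_t(a)}+\omega.\tag{A.8}$$

**Step 1: index errors.** In Phases 1 and 3, let $Q_t$ be the sum of $\rho\,e^{\eta\hat r_t}$ over the support of $\pi_t$. Then (A.2) reads
$$\mathrm{SubOpt}(\pi_t)=\langle\pi_t,u_t\rangle+\Gamma_t,\qquad\Gamma_t=V(r)-\eta^{-1}\log Q_t.$$
As in Lemma A.1, the first terms have expected total at most $T/\eta+\mathbb E\sum_{a\in S\cup A_\infty}W_a(1/\eta)$. We have $|S\cup A_\infty|\le4k$. By independence and Lemma A.2, this total is $\lesssim T/\eta+k\eta\lesssim T\tau$.

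**Step 2: Phase 1.** The right side of (A.8) is at most $2Q_t$, so $\Gamma_t\le Y+\tau$. If the phase ends, the right side is at that moment at most $2e^{\eta v}$. On this event,
$$V(r)\le Y+2v.\tag{A.9}$$

**Step 3: Phase 2.** Here $\mathsf{KL}(\pi_t\|\rho)\le\log(e^\eta/k)\le\eta v$. By (A.9) and $3v<1/2$,
$$\mathrm{SubOpt}(\pi_t)\le Y+3v-\langle\pi_t,r\rangle\le Y+3v\,\pi_t(\{a:r(a)\le1/2\}).$$
An arm with $r(a)\le1/2$ survives $n\ge32\lambda$ pulls only if its noise sum exceeds $n/8$. This has probability at most $e^{-n/128}$, so the arm is pulled $O(\lambda)$ times in expectation. The expected regret of Phase 2 is thus $\lesssim T\tau+vK\lambda$.

**Step 4: Phase 3.** Indices are nonnegative, so $Q_t\ge e^{-\eta H}$. There are three cases.

- If $\omega\le1$, the right side of (A.8) is at most $2Q_te^{\eta H}$, so $\Gamma_t\le Y+H+\tau$.
- If $c^*\in A_\infty$, the support of $\pi_t$ contains $S^+$, so $\Gamma_t\le Y$.
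- Otherwise, (A.9) gives $\Gamma_t\le Y+H+2v$.

In the last case $\omega>1$. Hence $c^*$ was initially in $A$, has mean $r(c^*)>1-v\ge7/8$, and was removed. Its first $n$ noise variables in Phase 2 must then sum to at most $-4\lambda-n/8$ for some $n$. Ville's inequality for the supermartingale $\exp(-\frac14\sum_{i\le n}\varepsilon_i-n/32)$ bounds the probability of this event by $e^{-\lambda}\le K/T$. The terms $\Gamma_t$ of Phase 3 therefore have expected total $\lesssim T\tau+vK$.

Adding the four steps and using $K\lambda\le T$ gives $\mathbb E\,\mathrm{Regret}(T)\lesssim T\tau+\kappa K\lambda$. If $\kappa>0$, then $L^{-1}\log K\le\sqrt{T/K}$, so $\Psi_2\ge K\log(1+\sqrt{T/K})\ge K\lambda/2$. This proves the theorem. ∎

## Appendix B. Missing Proofs in Section 5

### B.1 Proof of Theorem 5.1

Let $\Delta=\eta^{-1}\log L\le1$. Form $\lfloor K/2\rfloor$ disjoint pairs of arms. In pair $j$, an independent fair bit $\sigma_j$ selects one arm to have mean $\Delta$. All other arms have mean $0$. At least a third of the arms have mean $\Delta$, so $V(r)\ge\Delta-\eta^{-1}\log3$.

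Let $\mathbb P_\sigma$ be the law of the history under $\sigma$, and let $\mathbb Q$ be its law when all means equal $\Delta/2$. By independence of the bits and Lemma C.2, the mutual informations satisfy
$$\sum_jI(\sigma_j;\mathcal F_{t-1})\le I(\sigma;\mathcal F_{t-1})\le\mathbb E\,\mathsf{KL}(\mathbb P_\sigma\|\mathbb Q)\le T\Delta^2/8.$$

Let $q_j=\mathbb P(\sigma_j=1\mid\mathcal F_{t-1})$. Pinsker's inequality gives
$$I(\sigma_j;\mathcal F_{t-1})\ge2\,\mathbb E(q_j-\tfrac12)^2\ge\tfrac18\,\mathbb P(|q_j-\tfrac12|>\tfrac14).$$
So the expected number of arms with $\tilde r_t(a)>3\Delta/4$ is at most $T\Delta^2=KL^{-2}\log^2L\le KL^{-1/4}$. By Jensen's inequality,
$$\mathbb EV(\tilde r_t)\le\eta^{-1}\log\big(e^{3\eta\Delta/4}+e^{\eta\Delta}L^{-1/4}\big)=\Delta+\eta^{-1}\log(2L^{-1/4}).$$
Apply (6.1) and sum over $t$. ∎

### B.2 Proof of Theorem 5.2

Assume $\kappa>0$, since otherwise there is nothing to prove. Put
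$$d=\frac{\log K}\eta=1-\kappa,\qquad\epsilon=\sqrt{K/T},\qquad\mu=d\vee\epsilon,\qquad s=\frac{\kappa\mu}2,\qquad\Delta=d+2s.$$
Since $\mu\le1$, we have $\mu\le\Delta\le1\wedge2\mu$. In instance $0$, arm $1$ has mean $d+s$ and all other arms have mean $0$. For $j\ge2$, instance $j$ is the same except that arm $j$ has mean $\Delta$.

In instance $0$, $\pi^*(\mathcal A\setminus\{1\})\le Ke^{-\eta(d+s)}=e^{-\eta s}$. In instance $j$, $\pi^*(1)\le e^{-\eta s}$. For any set $E$ of arms, data processing gives
$$\mathsf{KL}(\pi\|\pi^*)\ge\pi(E)\log(1/\pi^*(E))-\log2.$$
Writing $R'=R+T/\eta$ and summing over rounds, we obtain
$$s\,\mathbb E_0[T-N_T(1)]\le R',\qquad s\,\mathbb E_j[N_T(1)]\le R'.$$

Choose $j\ge2$ with $\mathbb E_0N_T(j)\le R'/(s(K-1))$. By Lemma C.2, $\mathsf{KL}(\mathbb P_0\|\mathbb P_j)\le y:=\Delta^2R'/(sK)$. Markov's inequality and Lemma C.3 give
$$\frac{4R'}{sT}\ge\mathbb P_0\big(N_T(1)\le T/2\big)+\mathbb P_j\big(N_T(1)>T/2\big)\ge\frac12e^{-y}.$$
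Thus $e^{2y}-1\ge ye^y\ge\Delta^2/(8\epsilon^2)$. Solving for $R'$ and using $\log(1+z/8)\ge\frac18\log(1+z)$ yields
$$R'\ge\frac{sK}{2\Delta^2}\log\Big(1+\frac{\Delta^2}{8\epsilon^2}\Big)\ge\frac{\kappa K}{128\mu}\log\Big(1+\frac\mu\epsilon\Big).$$
If $d\ge\epsilon$, the right side equals $\kappa\Psi_2/128$. Otherwise it equals $\kappa\sqrt{KT}(\log2)/128\ge\kappa\Psi_2/200$. ∎

### B.3 Proof of Theorem 5.3

Let $\alpha=s/(1\vee\eta)$. Draw the means independently from the density $q(x)=30x^2(\alpha-x)^2/\alpha^5$ on $[0,\alpha]$. Its Fisher information is $I_0=\int(q')^2/q=40/\alpha^2$.

**Step 1: from regret to posterior variance.** At any point of $[0,\alpha]^{\mathcal A}$, the corresponding Gibbs policy $\pi$ satisfies $\pi\ge e^{-s}\rho$. Hence, for every vector $z$,
$$z^\top\nabla^2V\,z=\eta\operatorname{Var}_\pi(z)\ge\eta e^{-s}\operatorname{Var}_\rho(z).$$
The likelihood factorizes over arms, so the coordinates of $r-\tilde r_t$ are independent and centered given $\mathcal F_{t-1}$. Taylor's formula at $\tilde r_t$ and (6.1) give
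$$\mathbb E\,\mathrm{SubOpt}(\pi_t)\ge\frac\eta2e^{-s}\,\frac{K-1}{K^2}\sum_a\mathbb E\big(r(a)-\tilde r_t(a)\big)^2.$$

**Step 2: the van Trees bound.** The logarithmic derivative of the posterior density of $r(a)$, evaluated at $r(a)$, is
$$U_a=\frac{q'(r(a))}{q(r(a))}+\sum_{i\le N_{t-1}(a)}\varepsilon_{a,i}.$$
The posterior density vanishes at $0$ and $\alpha$, so integration by parts gives $\mathbb E[(r(a)-\tilde r_t(a))U_a]=-1$. Given $r$, the noise sum is a martingale in $t$, so $\mathbb EU_a^2=I_0+\mathbb EN_{t-1}(a)$. Two applications of the Cauchy–Schwarz inequality yield
$$\sum_a\mathbb E\big(r(a)-\tilde r_t(a)\big)^2\ge\sum_a\frac1{I_0+\mathbb EN_{t-1}(a)}\ge\frac{K^2}{KI_0+t-1}.$$
Finally, $\sum_{t=1}^T(KI_0+t-1)^{-1}\ge\log(1+T/(KI_0))$. ∎

### B.4 Proof of Theorem 5.4

The upper bounds follow from Theorems 4.2 and 4.3, since $\ell\ge\log2$ when $L\le1$.

Theorem 5.3 with $s=1$ gives $R\gtrsim\eta K\ell$ for every $\eta$, which settles the order for $L\le1$. For $L>1$, we have $\eta K\ell=\eta K\log(1+L^{-2})\ge(\log2)T/\eta$, so $T/\eta\lesssim R$. Theorems 5.1 and 5.2 then give $\Psi_1+\kappa\Psi_2\lesssim R+T/\eta\lesssim R$.

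For the leading constant, take $s=1/\ell$ in Theorem 5.3. The logarithm there lies between $\ell-\log(40\ell^2)$ and $\ell$. Multiplying it by $e^{-1/\ell}$ reduces it by at most $1$, and $1+\log40<5$. ∎

## Appendix C. Auxiliary Lemmas

The following results are from Lattimore and Szepesvári (2020).

**Lemma C.1** (their Lemma 9.3). Let $\xi_n$ be the average of the first $n$ terms of a sequence of independent, centered, 1-sub-Gaussian variables. For $\gamma\in(0,1)$ and $z>0$,
$$\mathbb P\Big(\exists n\ge1:\ \xi_n+\sqrt{\tfrac4n\log_+\tfrac1{n\gamma^2}}+z\le0\Big)\le\frac{15\gamma^2}{z^2}.$$

**Lemma C.2** (divergence decomposition, their Lemma 15.1). Let $\mathbb P$ and $\mathbb P'$ be the laws of the $T$-round history of one algorithm on two unit-variance Gaussian bandits with means $r$ and $r'$. Then
$$\mathsf{KL}(\mathbb P\|\mathbb P')=\frac12\sum_a\mathbb E_{\mathbb P}[N_T(a)]\,(r(a)-r'(a))^2.$$

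**Lemma C.3** (Bretagnolle–Huber inequality, their Theorem 14.2). For any probability measures $\mathbb P,\mathbb P'$ on the same space and any event $E$,
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp(-\mathsf{KL}(\mathbb P\|\mathbb P')).$$

## References

- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Bayati, M., Hamidi, N., Johari, R. and Khosravi, K. (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.
- Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*.
- Bubeck, S., Perchet, V. and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.
- Erol, M. and Guo, C. (2026). The quadratic price of coverage in forward KL contextual bandits. arXiv:2612.33664.
- Fontaine, X., Berthet, Q. and Perchet, V. (2019). Regularized contextual bandits. *AISTATS*.
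- Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Ji, K., Zhao, Q., Zhao, H., Di, Q. and Gu, Q. (2026a). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Ji, K., Di, Q., Zhao, H., Zhao, Q. and Gu, Q. (2026b). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- Ji, K., Di, Q., Zhao, Q., Zhao, H. and Gu, Q. (2026c). Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Liu, A. (2026). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.
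- *Looking through the mirror: Minimax-optimal regularized regrets in online learning and bandits* (2026). *NeurIPS*. As cited in Erol and Guo (2026).
- Ouyang, L. et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
- Tiapkin, D. et al. (2023). Fast rates for maximum entropy exploration. *ICML*.
- Wang, Z. and Zhang, Z. (2026). Regret, regularization, and inference: A three-dimensional trade-off in online experimental design. arXiv:2612.14199.
- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.
- Zhu, Y. and Nowak, R. (2020). On regret with multiple best arms. arXiv:2006.14785.
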